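\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{noitemsep}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ant}{\operatorname{ant}}
\newcommand{\dn}{\mathord{\downarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Predicting unobserved conditional independences\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a causal graph on $n$ variables explains the outcomes of some conditional independence tests, it also predicts tests on variables that were never observed together. Janzing, Faller and Vankadara showed that $O(n^2)$ random tests suffice for such predictions to generalize, provided that a graph fitting these tests can be found.

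We show how to find one in polynomial time, with no sparsity assumption and with arbitrary latent confounding and selection bias. Suppose that each test involves at most $r$ variables and that the outcomes agree with some ancestral graph. Our learner maintains an ancestral graph, makes $O(n^2)$ mistakes on any sequence of tests, and never predicts a false independence. It asks for $O(n^2(r^2+\log n))$ follow-up tests in total, each again on at most $r$ variables. Thus, for every fixed $r$ and accuracy, $O(n^2\log n)$ tests suffice for prediction under any distribution, and $\Omega(n^2)$ are necessary. Determining all outcomes can take $\Omega(n^r)$ tests.

Under standard cryptographic assumptions we also locate the limits of this result. Without follow-up tests, prediction is intractable already for polytrees. With them, feedback loops alone are tractable, as are latent confounders alone, but the two together are not.
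\end{abstract}

\section{Introduction}

Constraint-based causal discovery is expensive because a missing edge may show itself in only one of exponentially many conditional independence tests. Algorithms that recover the Markov equivalence class run in polynomial time when a suitable parameter of the graph is bounded \citep{SGS,CMH13,FZU26}, and some such restriction is unavoidable \citep{ZSU24}.

\paragraph{Causal models as predictors.}
\citet{JFV23} proposed a different goal. They regard a small set of variables as an input, the outcome of a test on that set as its label, and a causal graph as a classifier. Since DAGs on $n$ nodes have VC dimension $O(n^2)$ in this role, a DAG that fits $O(n^2)$ random tests also predicts most future tests, including tests on variables that have not been jointly observed.

This guarantee applies to a graph that fits the training tests, but gives no way of finding one. The corresponding experiment in that paper uses the PC algorithm, which chooses its own tests, so that the guarantee does not apply, as its authors point out. It has therefore remained open whether the new goal is computationally easier to reach than the classical one.

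\subsection{Learning with follow-up tests}

We show that it is much easier, provided that the learner may react to a wrong prediction by asking for a few further tests. To be meaningful in this setting, these \emph{follow-up tests} must be few, and they must not require larger sets of jointly observed variables than the training tests do. Our learner meets both conditions. It conditions only on subsets of conditioning sets that it has been shown. For tests of bounded size, it exceeds the information-theoretic minimum number of tests by at most a logarithmic factor.

\subsection{Why prediction, and why causal models?}

Two examples show that both the predictive goal and the causal assumption are needed.

\begin{example}[being right everywhere requires all tests]\label{ex:needle}
Fix two variables $u,v$ and a set $S$ of other variables. Order the variables as $S$, then $u,v$, then the rest, and draw all forward edges except $u\to v$. The only independence of this DAG is $u\ind v\mid S$, so just one test distinguishes it from a complete DAG. If the truth is a complete DAG, an algorithm that must be right about all tests on at most $r$ variables has to perform all of them. For fixed $r$ these are $\Theta(n^r)$ tests. This type of argument is used by \citet{ZSU24}.
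\end{example}

\begin{example}[arbitrary distributions allow no prediction]
On $\{-1,1\}^n$ let
\[
p(x)=2^{-n}\Big(1+\eta\sum_{|R|=r}\sigma_R\prod_{i\in R}x_i\Big),\qquad \sigma_R\in\{0,1\},
\]
with $\eta>0$ small. The marginal on an $r$-set $R$ depends only on $\sigma_R$. Two of its variables are independent given the other $r-2$ exactly when $\sigma_R=0$. Observing other sets of at most $r$ variables tells us nothing about this bit.
\end{example}

\subsection{Our contributions}

\begin{enumerate}[(a)]
\item We give a deterministic polynomial-time learner for all ancestral graphs. It makes fewer than $3n^2/2$ mistakes on any sequence of tests on at most $r$ variables, and uses $O(n^2(r^2+\log n))$ follow-up tests of no larger size. Its hypothesis is an ancestral graph, and can be taken to be a DAG if the truth is a DAG. Every independence that it predicts is true, even on sets larger than any it has seen (Theorem~\ref{thm:main}).
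\item It follows that ancestral graphs can be learned in polynomial time as predictors of independence tests, under every distribution of tests (Theorem~\ref{thm:pac}). For constant accuracy the total number of tests is optimal up to a factor $O(r^2+\log n)$.
\item Follow-up tests cannot be dropped. Without them, prediction is cryptographically hard even for polytrees (Theorem~\ref{thm:passive}). For ancestral graphs it stays hard if the learner may run every test within each training set (Theorem~\ref{thm:prf}(a)).
\item Directed graphs with cycles can be learned with follow-up tests if there are no latent variables (Theorem~\ref{thm:cyclic}). With both cycles and latent variables, prediction is cryptographically hard even with unrestricted follow-up tests (Theorem~\ref{thm:prf}(b)).
\end{enumerate}
The main results are (a) and (b), and they need no complexity assumption. They do assume that the test outcomes agree with some ancestral graph.

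\subsection{Related work}

Integrative causal inference predicts independences from overlapping data sets \citep{TTL12}. Methods that accept an arbitrary list of test outcomes rely on constraint solvers and have no polynomial running time bound \citep{HEJ14,TT15}.

For exact recovery, \citet{CMH13} use $n^{O(\Delta)}$ tests for ancestral graphs of degree $\Delta$. For DAGs, \citet{FZU26} use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph, and prove that $2^{\Omega(s)}$ are needed. The closest result without a structural restriction is due to \citet{SZU24}. They recover a coarse partition graph of any DAG from $O(n^5)$ tests. Their tests have unbounded size, latent variables are excluded, and no prediction error is bounded. Tests of bounded size are studied by \citet{Spirtes01}, \citet{WL20} and \citet{Kocaoglu23}, whose algorithms may perform all $\Theta(n^r)$ of them. To our knowledge, no polynomial-time learner with a distribution-free prediction guarantee was known, even for DAGs.

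Our protocol is learning from membership and equivalence queries \citep{Angluin88}, with a size limit on the queries. \citet{HO16} learn multivalued dependencies in Angluin's model. These resemble independence statements that involve all variables at once.

Several of our ingredients have precedents. Lemma~\ref{lem:W} is in the spirit of the rules for non-ancestral relations of \citet{CH11} and of the prefix sets of \citet{SZU24}. Lemma~\ref{lem:reduced}(a) is a known property of minimal separators \citep{TPP98,CH11}. Checking edges by extra tests before orienting them is the idea of RFCI \citep{CMKR12}. \citet{BSSU20} build ancestral graphs from partial orders. Uniformity, chordality and the orientation in Section~\ref{sec:orient} follow the structure that \citet{Zhang08} established for the output of FCI. The new point is that this structure can be reached from an arbitrary partial list of independences, while the skeleton still has false edges, at a cost of $O(r^2+\log n)$ tests per correction.

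Our hardness proofs adapt known reductions from learning theory, credited where they are used. They exclude predictors of any form. In this they differ from the NP-hardness of finding a smallest Bayesian network \citep{CHM04}.

\section{The formal setting}

\subsection{Statistical properties and causal models}

Let $V$ be a set of $n\ge2$ variables. A \emph{tuple} is a triple $t=(u,v,S)$ with distinct $u,v\in V$ and $S\subseteq V\setminus\{u,v\}$. Its \emph{size} $|S|+2$ is the number of variables that must be jointly observed to test it. The test outcome is $Q_T(t)=0$ for independence of $u$ and $v$ given $S$, and $Q_T(t)=1$ for dependence.

Our graphs may have edges $\to$, $\leftrightarrow$ and $-$. A vertex $x$ is \emph{anterior} to $y$ if $x=y$ or there is a path from $x$ to $y$ whose edges are undirected or directed towards $y$. We write $\ant_G(X)$ for the set of vertices anterior to some vertex of $X$, and call $X$ an \emph{anterior set} if $\ant_G(X)=X$.

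\begin{definition}[ancestral graph]\label{def:ag}
A graph with at most one edge between any two vertices is ancestral if
\begin{enumerate}[(i)]
\item whenever an edge between $x$ and $y$ has an arrowhead at $x$, the vertex $x$ is not anterior to $y$, and
\item no edge has an arrowhead at a vertex that lies on an undirected edge.
\end{enumerate}
\end{definition}

By (i), two distinct vertices that are anterior to each other are joined by an undirected path. By (ii), if $U$ is a connected component of the undirected edges with $|U|\ge2$, then every edge leaving $U$ is directed away from $U$.

An interior occurrence of a vertex on a walk is a \emph{collider} if both incident edges have an arrowhead there. A \emph{collider walk} or \emph{collider path} is one whose interior occurrences are all colliders, which includes the case of a single edge. A walk is \emph{$S$-open} if every interior occurrence of a vertex of $S$ is a collider.

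\begin{definition}[graphs as predictors]\label{def:sep}
A graph $G$ connects $t=(u,v,S)$ if it has an $S$-open walk from $u$ to $v$ inside $\ant_G(S\cup\{u,v\})$. Then $Q_G(t):=1$. Otherwise $G$ separates $t$ and $Q_G(t):=0$.
\end{definition}

Cutting a connecting walk at its non-colliders and removing loops from the pieces shows that it can be taken to be a concatenation of collider paths that meet outside $S$. So Definition~\ref{def:sep} is the usual criterion of separation in the augmented (moral) graph. It is equivalent to m-separation in ancestral graphs \citep[Theorem~3.18]{RS02}, and to d-separation in directed graphs with or without cycles \citep{Spirtes95}. For every DAG with latent and selection variables, some ancestral graph on the observed variables has exactly the induced separations \citep[Theorem~4.18]{RS02}.

A shortest connecting walk never enters a vertex twice with the same mark. It therefore has at most $2n$ edges and can be found by breadth-first search.

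\subsection{Phrasing the task as learning from mistakes}

Until Section~\ref{sec:limits} we assume that there is an unknown ancestral graph $M$ with
\[
Q_T(t)=Q_M(t)\qquad\text{for all tuples $t$ of size at most $r$.}
\]
Here $2\le r\le n$ is arbitrary. We write $u\ind v\mid S$ if $M$ separates $(u,v,S)$, and $\ant$ for $\ant_M$.

The learner holds a hypothesis $H$. A \emph{counterexample} is a tuple $t$ of size at most $r$ with $Q_H(t)\neq Q_T(t)$. A \emph{follow-up test} is an evaluation of $Q_T$ at a tuple of size at most $r$ that the learner chooses. Predictions are made from $H$ alone, without tests.

\subsection{What one independence reveals}

Each independence yields an anterior set whose membership can be decided by two tests.

\begin{lemma}[a testable anterior set]\label{lem:W}
If $u\ind v\mid S$, then
\[
W(u,v,S):=S\cup\{u,v\}\cup\{z\notin S\cup\{u,v\}:\ z\ind u\mid S\ \text{ or }\ z\ind v\mid S\}
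\]
is an anterior set of $M$.
\end{lemma}
\begin{proof}
Let $Z=\ant(S\cup\{u,v\})$ and $x\notin W(u,v,S)$. There are connecting walks for $(u,x,S)$ and for $(x,v,S)$. If $x\in Z$, their concatenation connects $(u,v,S)$. Hence $x\notin Z$.

Now let $x$ be anterior to $z$. A path witnessing this avoids $Z$, so it avoids $S\cup\{u,v\}$, and it lies in $\ant(z)$. Appending it to the two walks shows that $M$ connects $(u,z,S)$ and $(v,z,S)$. Thus $z\notin W(u,v,S)$.
\end{proof}

Call $S$ a \emph{reduced separator} of $u,v$ if $u\ind v\mid S$ and this fails whenever one element is removed from $S$. By trying single removals repeatedly, a separator with at most $r-2$ elements can be reduced with at most $r^2/2$ tests.

\begin{lemma}[reduced separators]\label{lem:reduced}
Let $u,v$ be distinct.
\begin{enumerate}[(a)]
\item Every reduced separator of $u,v$ is contained in $\ant(\{u,v\})$.
\item If $u\notin\ant(v)$ and $u$ lies on an undirected edge of $M$, then $u\ind v\mid S$ for every $S\subseteq\ant(\{u,v\})\setminus\{u,v\}$.
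\item If $u\notin\ant(v)$, then $u$ is anterior to no element of a reduced separator of $u,v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $S$ be reduced and suppose that $S':=S\setminus\ant(\{u,v\})$ is nonempty. Choose $z\in S'$ maximal in the anterior preorder. Then
\begin{equation}\label{eq:max}
y\in S\cup\{u,v\}\ \text{ and }\ z\in\ant(y)\quad\Longrightarrow\quad y\in\ant(z),
\end{equation}
because any such $y$ lies in $S'$. Take a connecting walk for $(u,v,S\setminus\{z\})$. It visits $z$, since otherwise it would connect $(u,v,S)$. So $z$ is anterior to an element of $S\cup\{u,v\}$ other than itself. By \eqref{eq:max}, $z$ lies in an undirected component $U$ with $|U|\ge2$. As $v\notin U$, the walk leaves $U$, necessarily along an edge $x\to w$ with $x\in U$. The vertex $w$ is anterior to some $y\in S\cup\{u,v\}$, and then so is $z$. By \eqref{eq:max}, $w$ is anterior to $z$ and hence to $x$. This contradicts Definition~\ref{def:ag}(i).

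(b) Let $U$ be the undirected component of $u$. Then $\ant(u)=U$ and $U\cap\ant(v)=\emptyset$. Every edge leaving $U$ is directed away from it, so none ends in $\ant(v)$. Hence there is no walk at all from $u$ to $v$ inside $\ant(\{u,v\})$.

(c) Suppose that $S$ is reduced and $u\in\ant(z)$ with $z\in S$. Then $z\notin\ant(v)$, so $z\in\ant(u)$ by (a). Thus $u$ lies on an undirected edge. By (a) and (b), $S\setminus\{z\}$ is a separator, a contradiction.
\end{proof}

\section{Repairing causal models}\label{sec:repair}

The learner records which edges and which directions are still possible. We show that each of two kinds of defect in this record lets it discard one possibility after a few tests. We then show that a record without defects is a causal model whose independences are all true.

\subsection{States of partial knowledge}

\begin{definition}[state]\label{def:state}
A state consists of an undirected graph $F$ on $V$, a set $A$ of ordered pairs of $F$-adjacent vertices, called arcs, and a set $S_{xy}$ for every non-edge $xy$ of $F$, such that
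\begin{enumerate}[(S1)]
\item each $S_{xy}$ is a reduced separator of $x,y$ with at most $r-2$ elements,
\item if $x\ind y\mid\emptyset$, then $xy$ is a non-edge of $F$,
\item if $M$ contains $x\to y$ or $x-y$, then $(x,y)\in A$.
\end{enumerate}
\end{definition}

By (S1), every edge of $M$ is an edge of $F$. Write $x\preceq y$ if $y$ can be reached from $x$ along zero or more arcs, and let $\dn X=\{x: x\preceq y\text{ for some }y\in X\}$. By (S3), $\ant(X)\subseteq\dn X$. The strongly connected components of $A$ are called \emph{blocks}.

The \emph{working graph} $K$ has the edges of $F$, with an arrowhead at $x$ on the edge $xy$ if and only if $x\not\preceq y$. So the undirected edges of $K$ are the edges within blocks, and $\ant_K(X)=\dn X$. The graph $K$ need not be ancestral, but Definition~\ref{def:sep} applies to it.

\begin{definition}[uniform and stable states]
A state is uniform if, whenever $xy$ is an edge and $x\not\preceq y$, the vertex $y$ is adjacent to every vertex in the block of $x$. It is stable if it is uniform and $K$ separates $(x,y,S_{xy})$ for every non-edge $xy$.
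\end{definition}

Both properties can be checked in polynomial time without tests. The marks of an edge of $K$ depend only on the blocks of its ends. Uniformity therefore gives the following \emph{replacement rule}: an end of an edge of $K$ that carries an arrowhead may be replaced by any vertex of its block, and the result is an edge of $K$ with the same marks.

\begin{lemma}[blocks that receive an arrowhead]\label{lem:sink}
In a uniform state, suppose that an edge of $K$ has an arrowhead at a vertex of the block $C$. Then no vertex of $C$ lies on an undirected edge of $M$.
\end{lemma}
\begin{proof}
Let $y$ be the other end of the edge. Every $c\in C$ is adjacent to $y$ in $F$ and satisfies $c\notin\ant(y)$. If $c$ were on an undirected edge of $M$, Lemma~\ref{lem:reduced}(b) would give $c\ind y\mid\emptyset$, contrary to (S2).
\end{proof}

\subsection{Turning a defect into progress}

A \emph{step} is one of the following two operations, both of which preserve (S1)--(S3).
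\begin{itemize}
\item Delete an arc $(x,y)$ for which $M$ contains neither $x\to y$ nor $x-y$.
\item Given an edge $xy$ of $F$ and a separator of $x,y$ with at most $r-2$ elements, reduce the separator, store it as $S_{xy}$, and delete the edge together with its arcs.
\end{itemize}
Any sequence of steps has length at most $n(n-1)+\binom n2=3\binom n2$.

\begin{lemma}[finding a false arc]\label{lem:cut}
Let $u\ind v\mid S$ with $|S|\le r-2$. Given $z\notin W(u,v,S)$ and $w\in W(u,v,S)$ with $z\preceq w$, one can make a step using $O(\log n)$ tests, all conditioned on $S$.
\end{lemma}
\begin{proof}
Take a path of arcs from $z$ to $w$. Bisect it repeatedly, keeping a subpath that starts outside $W(u,v,S)$ and ends inside. Each round takes at most two tests. This yields an arc $(x,y)$ with $x$ outside and $y$ inside. By Lemma~\ref{lem:W}, $x\notin\ant(y)$, so the arc can be deleted.
\end{proof}

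\begin{lemma}[repairing non-uniformity]\label{lem:uniform}
In a state that is not uniform, one can make a step using $O(r^2+\log n)$ tests, all conditioned on subsets of one stored separator.
\end{lemma}
\begin{proof}
There are a block $C$ and a vertex $y$ such that $c\not\preceq y$ for $c\in C$, and $y$ is adjacent to some but not all vertices of $C$. Since $C$ is strongly connected, it contains an arc $(c,d)$ such that $d$ is adjacent to $y$ and $c$ is not. Let $S=S_{cy}$.

If $d\in S$, then $c\notin\ant(d)$ by Lemma~\ref{lem:reduced}(c), and we delete the arc $(c,d)$. Otherwise we test $d\ind c\mid S$ and $d\ind y\mid S$. Both $dc$ and $dy$ are edges of $F$, so if either independence holds we delete that edge. If neither holds, then $d\notin W(c,y,S)$ and $d\preceq c$, and Lemma~\ref{lem:cut} applies.
\end{proof}

The next lemma is the core of the algorithm. The difficult case is a chain of colliders in $K$ that has no counterpart in $M$. The proof moves each of these colliders to a vertex that has no children in its block. The learner does not know which vertices these are, but it can arrange that all candidates lie in the conditioning set.

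\begin{lemma}[repairing a missed independence]\label{lem:repair}
Let the state be uniform, and suppose that $u\ind v\mid S$ with $|S|\le r-2$ although $K$ connects $(u,v,S)$. Then one can make a step using $O(r^2+\log n)$ tests, all conditioned on subsets of $S$.
\end{lemma}
\begin{proof}
Take a connecting walk in $K$ with at most $2n$ edges. Every occurrence of a vertex of $S$ on it is a collider. If the block of such an occurrence contains a vertex outside $S$, replace the occurrence by that vertex. The walk remains $S$-open and inside $\dn(S\cup\{u,v\})$. We may therefore assume that
\begin{equation}\label{eq:inS}
\text{every vertex of $S$ on the walk has its whole block in $S$.}
\end{equation}

Call a vertex $z\notin S$ \emph{good} if $z\ne v$ and $z\ind v\mid S$. List the occurrences of vertices outside $S$ in their order on the walk. The first one, $u$, is good, and the last one, $v$, is not. By bisection, $O(\log n)$ tests find consecutive members $a,b$ of the list such that $a$ is good and $b$ is not. In particular $a\neq b$. Test whether $a\ind b\mid S$.

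\medskip\noindent
\textbf{Case 1: dependence.} Then $b\ne v$, because $a$ is good. So $b$ depends on both $a$ and $v$ given $S$, that is, $b\notin W(a,v,S)$. On the other hand, $W(a,v,S)$ contains $S\cup\{u,v\}$, because $u\ind v\mid S$. Since $b\in\dn(S\cup\{u,v\})$, Lemma~\ref{lem:cut} applies to the independence $a\ind v\mid S$.

\medskip\noindent
\textbf{Case 2: independence.} Let $a,s_1,\dots,s_k,b$ be the part of the walk between the two occurrences, so that all $s_j$ are colliders in $S$. If $k=0$, delete the edge $ab$. Otherwise test, for every edge $xy$ of $F$ with $x,y\in S\cup\{a,b\}$, whether
\begin{equation}\label{eq:scan}
x\ind y\mid R_{xy},\qquad\text{where } R_{xy}:=\big(S\cap\dn\{x,y\}\big)\setminus\{x,y\}.
\end{equation}
These are at most $\binom r2$ tests. We claim that one of them reports independence, so that an edge can be deleted. Suppose that none does.

Since $M$ has no directed cycle, the block of $s_j$ contains a vertex $t_j$ that has no $M$-child in this block. By \eqref{eq:inS}, $t_j\in S$. By Lemma~\ref{lem:sink}, $t_j$ is on no undirected edge of $M$. Put $t_0=a$ and $t_{k+1}=b$. By the replacement rule, $t_0,\dots,t_{k+1}$ is a collider walk in $K$. So consecutive vertices are adjacent in $F$, and $t_j\not\preceq t_{j\pm1}$ for $1\le j\le k$.

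For $0\le j\le k$, the failure of \eqref{eq:scan} gives a walk $\pi_j$ in $M$ that connects $(t_j,t_{j+1},R_{t_jt_{j+1}})$. We may assume that it does not revisit its ends. It lies in
\[
\ant\big(R_{t_jt_{j+1}}\cup\{t_j,t_{j+1}\}\big)\ \subseteq\ \dn\{t_j,t_{j+1}\}\ \cap\ \ant(S\cup\{a,b\}).
\]
Every interior vertex of $\pi_j$ that is in $S$ is therefore in $R_{t_jt_{j+1}}$. Hence $\pi_j$ is $S$-open.

Now let $1\le j\le k$, and consider the edge $t_jw$ of $\pi_{j-1}$ or of $\pi_j$ at $t_j$. If it had no arrowhead at $t_j$, it would be $t_j\to w$, and so $t_j\preceq w$. But $w\preceq t_j$, or $w\preceq t_{j-1}$, or $w\preceq t_{j+1}$. The first option puts a child of $t_j$ into the block of $t_j$. The other two contradict $t_j\not\preceq t_{j\pm1}$.

Thus $t_1,\dots,t_k$ are colliders on the concatenation of $\pi_0,\dots,\pi_k$. This is an $S$-open walk from $a$ to $b$ inside $\ant(S\cup\{a,b\})$, contradicting $a\ind b\mid S$.
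\end{proof}

\subsection{Stable states predict only true independences}

Stability is a condition on at most $\binom n2$ tuples. It nevertheless controls all tuples.

\begin{lemma}[soundness]\label{lem:sound}
In a stable state, $K$ connects every tuple that $M$ connects. If $M$ is a DAG, the connecting walk in $K$ can be chosen without bidirected edges.
\end{lemma}
\begin{proof}
Call a subsequence of a collider path of $M$ \emph{admissible} if it retains both ends and, for any two consecutive retained vertices $x,y$, all vertices omitted between them lie in $\dn\{x,y\}$. The whole path is admissible. We show by induction on the length of the path that some admissible subsequence is a collider path of $K$. For a single edge this follows from (S1).

For a longer path, take an admissible subsequence with the fewest vertices. If an interior retained vertex $x$ satisfied $x\preceq y$ for one of its retained neighbours $y$, then omitting $x$ would preserve admissibility. So this does not happen, and the subsequence is a collider path of $K$ provided that consecutive retained vertices are adjacent in $F$.

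Suppose that consecutive retained vertices $x,y$ are not adjacent, and let $S=S_{xy}$. The segment of the original path from $x$ to $y$ is a collider path and hence $S$-open. Since $x\ind y\mid S$, it has a vertex $c\notin\ant(S\cup\{x,y\})$. Apply the induction hypothesis to the segments from $x$ to $c$ and from $c$ to $y$, and concatenate the resulting collider paths of $K$. This walk is $S$-open because $c\notin S$, and it lies in $\dn\{x,y\}$ by admissibility. So $K$ connects $(x,y,S_{xy})$, contradicting stability. This completes the induction.

If $M$ connects $(u,v,S)$, it does so by a concatenation of collider paths that meet outside $S$. Replacing each of them by its subsequence gives an $S$-open walk in $K$ inside $\ant(S\cup\{u,v\})\subseteq\dn(S\cup\{u,v\})$.

In a DAG, a collider path is a single edge or has the form $x\to z\leftarrow y$. The ends of each of its edges are comparable under $\preceq$. If $z$ is omitted, then $z\in\dn\{x,y\}$, so $x$ and $y$ are comparable as well. Edges of $K$ between comparable vertices are not bidirected.
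\end{proof}

\subsection{From stable states to ancestral graphs}\label{sec:orient}

\begin{lemma}[chordality]\label{lem:chordal}
In a stable state, let $C$ be a block none of whose vertices lies on an undirected edge of $M$. Then $F[C]$ is chordal.
\end{lemma}
\begin{proof}
The anterior relation of $M$ is a partial order on $C$. On a chordless cycle of length at least four in $F[C]$, choose a vertex $z$ that is anterior to no other vertex of the cycle. Its neighbours $x,y$ on the cycle are not adjacent, and $z\notin S_{xy}$ by Lemma~\ref{lem:reduced}(a). So the walk $x,z,y$ connects $(x,y,S_{xy})$ in $K$, contradicting stability.
\end{proof}

A perfect elimination ordering orients any chordal graph acyclically so that any two parents of a vertex are adjacent \citep{Lauritzen96}. For a stable state, let $H$ be obtained from $K$ by orienting every chordal block in this way. The other blocks stay undirected.

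\begin{lemma}[orientation]\label{lem:orient}
The graph $H$ is ancestral and $Q_H=Q_K$. If $K$ connects a tuple by a walk without bidirected edges, so does $H$.
\end{lemma}
\begin{proof}
If $x$ is anterior to $y$ in $H$, then $x\preceq y$. This gives Definition~\ref{def:ag}(i) for edges between blocks. Within blocks it follows from acyclicity of the orientation. A block that stays undirected receives no arrowhead, by Lemmas~\ref{lem:chordal} and~\ref{lem:sink}. This gives (ii).

\medskip\noindent
\textbf{From $H$ to $K$.} It suffices to show that every collider path $a,x_1,x_2,\dots,b$ of $H$ has a subsequence with the same ends that is a collider path of $K$. This is clear for a single edge and for a path with no edge inside a block. In any other case, an edge inside a block is directed and must be the first or last edge, say $a\to x_1$. If the second edge is also inside the block, the path is $a\to x_1\leftarrow b$, and $a,b$ are adjacent. Otherwise the second edge has an arrowhead at $x_1$ in $K$. The replacement rule then gives an edge $ax_2$ with the same marks, so we can omit $x_1$ and use induction on the length.

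\medskip\noindent
\textbf{From $K$ to $H$.} Suppose that $K$ connects $(u,v,S)$. Let $Z=\ant_H(S\cup\{u,v\})$ and let $Z^+$ be the union of the blocks that meet $Z$. Then
\begin{equation}\label{eq:Z}
x\to y\text{ in }K\ \text{ and }\ y\in Z^+\quad\Longrightarrow\quad x\in Z,
\end{equation}
because $y$ can be replaced by a vertex of $Z$. Hence $Z^+$ is an anterior set of $K$ and contains the connecting walk.

Cut the walk at those non-colliders that lie in $Z$. Each piece has its ends $a,b$ in $Z\setminus S$, and each of its interior occurrences is a collider or lies outside $Z$. It suffices to show that $a=b$ or that $H$ has a collider walk from $a$ to $b$ inside $Z$.

First suppose that the piece has an edge between two blocks. Every such edge has an arrowhead at each end that is interior to the piece. For colliders this holds by definition, and for vertices outside $Z$ it follows from \eqref{eq:Z}. Contract each maximal run of the piece within one block to a single vertex. Use $a$ for the first run, $b$ for the last run, and any vertex of $Z$ in the relevant block for the other runs. By the replacement rule, this gives a collider walk inside $Z$. All its edges join different blocks, so they have the same marks in $H$.

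Now suppose that the piece lies in one block $C$ and that $a\neq b$. It has no colliders, so its interior is outside $Z$. Take a shortest path from $a$ to $b$ in $F[C]$ with interior outside $Z$, and suppose that it has an interior vertex. Since $Z$ is an anterior set of $H$, its first and last edges point away from $a$ and $b$ in $H$. So $C$ is oriented and the path has a collider in $H$. The two neighbours of this collider are adjacent, which gives a shorter path. Hence $a$ and $b$ are adjacent.

Neither construction creates a bidirected edge in a walk that had none.
\end{proof}

\section{Mistake and generalization bounds}

\subsection{Arbitrary sequences of tests}

The learner proceeds as follows.
\begin{enumerate}
\item Test every pair for marginal independence. Let $F$ consist of the dependent pairs, let $A$ contain both arcs on every edge of $F$, and put $S_{xy}=\emptyset$ for the non-edges.
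\item While the state is not stable, make a step. If the state is not uniform, use Lemma~\ref{lem:uniform}. Otherwise apply Lemma~\ref{lem:repair} to a stored tuple $(x,y,S_{xy})$ that $K$ connects.
\item Predict with $H$. On receiving a counterexample, apply Lemma~\ref{lem:repair} to it once and return to 2.
\end{enumerate}

\begin{theorem}[mistake bound for ancestral graphs]\label{thm:main}
Suppose that $Q_T=Q_M$ on all tuples of size at most $r$, for some ancestral graph $M$ on $n$ vertices. However the counterexamples are chosen, the following hold.
\begin{enumerate}[(i)]
\item Every hypothesis is an ancestral graph, and every tuple of any size that it separates is separated by $M$.
\item The learner receives at most $3\binom n2$ counterexamples.
\item It performs $O(n^2(r^2+\log n))$ follow-up tests in total. The conditioning set of each is empty or contained in the conditioning set of a counterexample.
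\item Its total running time is bounded by a polynomial in $n$ that does not depend on $r$.
\end{enumerate}
If $M$ is a DAG, deleting the bidirected edges of each hypothesis gives a DAG, and (i)--(iv) hold for the learner that predicts with these DAGs.
\end{theorem}
\begin{proof}
Hypotheses are formed only in stable states, so (i) follows from Lemmas~\ref{lem:sound} and~\ref{lem:orient}. Consequently a counterexample is a true independence that $H$, and hence $K$, connects. So Lemma~\ref{lem:repair} does apply to it.

Each counterexample and each pass through the loop makes one step, and there are at most $3\binom n2$ steps. This proves termination of the loop and (ii). Initialization takes $\binom n2$ tests and each step takes $O(r^2+\log n)$. By induction, every stored separator is empty or contained in the conditioning set of a counterexample, which gives (iii). Apart from tests, each step involves only reachability computations, at most $\binom n2+1$ searches for connecting walks, and the orientation of chordal graphs. This gives (iv).

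If $M$ is a DAG, all blocks are chordal by Lemma~\ref{lem:chordal}. So deleting the bidirected edges of $H$ leaves a DAG $H^\circ$ with the same anterior relation. By the last assertions of Lemmas~\ref{lem:sound} and~\ref{lem:orient}, $H^\circ$ connects every tuple that $M$ connects. Since $H^\circ$ is a subgraph of $H$, every counterexample to $H^\circ$ is also one to $H$.
\end{proof}

\subsection{Random tests}

For a distribution $\mu$ on tuples, the \emph{error} of a predictor $Q$ is $\Pr_{t\sim\mu}[Q(t)\ne Q_T(t)]$. This is the risk that \citet{JFV23} bound.

\begin{theorem}[generalization in polynomial time]\label{thm:pac}
Under the assumption of Theorem~\ref{thm:main}, let $\mu$ be any distribution on tuples of size at most $r$, and let $0<\varepsilon,\delta<1$. From
\[
m=\big\lceil\big(n^2+\ln(1/\delta)\big)/\varepsilon\big\rceil
\]
labelled tuples drawn independently from $\mu$, and $O(n^2(r^2+\log n))$ follow-up tests, one can compute in time polynomial in $n$ and $m$ an ancestral graph that has error at most $\varepsilon$ with probability at least $1-\delta$. This graph always fits all $m$ labels and satisfies Theorem~\ref{thm:main}(i). If $M$ is a DAG, the output can be taken to be a DAG.
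\end{theorem}
\begin{proof}
As long as the hypothesis is wrong on a training tuple, pass that tuple to the learner. By Theorem~\ref{thm:main} this ends with a graph that fits all labels. The rest is the usual Occam argument \citep{BEHW87}. There are at most $5^{n(n-1)/2}\le e^{n^2}$ ancestral graphs, and one with error above $\varepsilon$ fits the sample with probability at most $e^{-\varepsilon m}$. So with probability at least $1-\delta$ none of these fits. This event does not depend on how the output was chosen.
\end{proof}

\begin{lemma}[quadratically many tests are necessary]
A learner that achieves error at most $1/4$ with probability at least $1/2$, for all DAGs and all $\mu$, needs $\Omega(n^2)$ labels and follow-up tests together in the worst case.
\end{lemma}
\begin{proof}
Split $V$ into two halves, and include each of the $N=\lfloor n^2/4\rfloor$ possible edges from the first half to the second independently with probability $1/2$. Let $\mu$ be uniform on the corresponding tuples $(u,v,\emptyset)$. Their labels are the edge indicators. Once the unlabelled sample and the random bits of the learner are fixed, $q$ binary answers allow at most $2^q$ outputs. Each output is within Hamming distance $N/4$ of at most $2^{0.82N}$ labellings. Hence $2^{q-0.18N}\ge1/2$.
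\end{proof}

\section{Limits of efficient prediction}\label{sec:limits}

We say that an algorithm \emph{learns} a class of graphs if, for every $M$ in the class with $Q_T=Q_M$ and every $\mu$, it outputs with probability at least $19/20$ a predictor of error at most $1/20$. The predictor may be any Boolean circuit. Tuple sizes are unrestricted unless stated otherwise.

\subsection{Prediction without follow-up tests}

We use Assumption 2.1 of \citet{DV21}.

\begin{assumption}[local pseudorandom generators]\label{ass:prg}
For every $s>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $x\in\{0,1\}^N$ uniformly, and draw $N^s$ independent uniform sequences $I$ of $k$ distinct indices. Given these sequences, no randomized polynomial-time algorithm distinguishes the bits $P(x_I)$ from independent uniform bits with advantage above $1/3$ for all large $N$.
\end{assumption}

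Polytrees have VC dimension $O(n\log n)$ \citep[Lemma~2]{JFV23}. Yet no fixed power of $n$ labels suffices for an efficient learner. The proof combines the hardness argument for DNF formulas of \citet{DV21} with the copying of variables of \citet{KLPV87}.

\begin{theorem}[hardness for polytrees]\label{thm:passive}
Under Assumption~\ref{ass:prg}, for every integer $c\ge1$ there is a constant $r$ such that no polynomial-time algorithm learns polytrees on tuples of size at most $r$ from $n^c$ labels without follow-up tests.
\end{theorem}
\begin{proof}
Take $k$ and $P$ for $s=c+1$. The predicate is not constant. Let $z^1,\dots,z^q$ be its zeros. For a seed $x$, start with the path
\[
u=w_0\to c_1\leftarrow w_1\to c_2\leftarrow\cdots\to c_q\leftarrow w_q=v.
\]
For $j\le q$, $p\le k$ and $i\le N$, add a leaf $(j,p,i)$. Its parent is $c_j$ if $x_i\ne z^j_p$, and $u$ otherwise. This is a polytree with $n=O(N)$ vertices.

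To $I=(i_1,\dots,i_k)$ assign the set $S_I=\{(j,p,i_p):j\le q,\ p\le k\}$, which does not depend on $x$, and put $r=qk+2$. The only path from $u$ to $v$ is d-connecting given $S_I$ exactly when every $c_j$ has a child in $S_I$. This says that $x_I\ne z^j$ for all $j$. So the label of $(u,v,S_I)$ is $P(x_I)$.

For large $N$ we have $N^s>n^c$. Run the learner, within its time bound, on the first $n^c$ challenge bits, and check whether its output predicts the next one. This succeeds with probability at least $9/10$ for the bits $P(x_I)$, and at most $1/2$ for uniform bits. The advantage exceeds $1/3$.
\end{proof}

\subsection{Feedback loops}

For linear models with feedback, the independences implied by the graph are given by d-separation in a directed graph with cycles \citep{Spirtes95}. Without latent variables, a simpler form of our method learns these models, although its hypotheses are no longer graphs.

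\begin{theorem}[feedback without latent variables]\label{thm:cyclic}
Let $Q_T=Q_M$ for a directed graph $M$ on $V$, with cycles allowed. There is a polynomial-time learner that receives at most $n^3$ counterexamples and answers each with $O(\log n)$ follow-up tests that have the same conditioning set. Hence $\lceil(n^3+\ln(1/\delta))/\varepsilon\rceil$ labels and $O(n^3\log n)$ follow-up tests give error at most $\varepsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Maintain a set $A$ of arcs that contains all edges of $M$, and a set $\mathcal T$ of triples of distinct vertices that contains every $(a,s,b)$ with $a\to s\leftarrow b$ in $M$. Initially both sets are complete. Predict dependence for $(u,v,S)$ if the directed graph $A$ has a connecting walk on which every segment $a\to s\leftarrow b$ with $s\in S$ and $a\ne b$ is listed in $\mathcal T$. This can be decided by a graph search. Every connecting walk of $M$ qualifies, so a counterexample is a true independence.

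Given a counterexample, take a shortest qualifying walk. It repeats no vertex outside $S$, and no two vertices of $S$ are consecutive on it, so it has at most $2n$ edges. Find $a$ and $b$ by bisection as in Lemma~\ref{lem:repair}. The proofs of Lemmas~\ref{lem:W} and~\ref{lem:cut} do not use acyclicity. So if $a$ and $b$ are dependent given $S$, Case 1 of Lemma~\ref{lem:repair} deletes an arc. If they are independent, the segment between them is a single arc or has the form $a\to s\leftarrow b$ with $s\in S$. It cannot be present in $M$, and we delete the arc or the triple.

There are at most $n^3$ arcs and triples together, and thus at most $2^{n^3}$ hypotheses. The last claim follows as in Theorem~\ref{thm:pac}.
\end{proof}

\subsection{When additional tests do not help}

\begin{assumption}[pseudorandom formulas]\label{ass:prf}
There is a family of keyed functions $f_\kappa:\{0,1\}^N\to\{0,1\}$, each computed by a Boolean formula of size polynomial in $N$, such that no randomized polynomial-time algorithm with oracle access distinguishes $f_\kappa$, for a random key $\kappa$, from a uniformly random function with non-negligible advantage.
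\end{assumption}

This follows from the decisional Diffie--Hellman assumption, and also from the hardness of factoring Blum integers \citep{NR04}. That pseudorandom functions cannot be learned goes back to \citet{GGM86}; for formulas with membership queries see also \citet{AK95}. Our task is to hide such a function in a causal graph so that none of the other tests reveals anything about it.

\begin{theorem}[hardness despite additional tests]\label{thm:prf}
Under Assumption~\ref{ass:prf} the following hold.
\begin{enumerate}[(a)]
\item No polynomial-time algorithm learns ancestral graphs if each of its follow-up tests must lie within the variables of a single training tuple.
\item No polynomial-time algorithm learns d-separation among the observed variables of directed graphs with cycles and latent variables, even with unrestricted follow-up tests.
\end{enumerate}
\end{theorem}
\begin{proof}
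Push negations to the inputs, and regard the formula for $f_\kappa$ as a monotone formula $\varphi$ in $2N$ separate literals $\ell_i,\bar\ell_i$. Put
\[
\psi=\bigvee_i(\ell_i\wedge\bar\ell_i)\ \vee\ \Big(\varphi\wedge\bigwedge_i(\ell_i\vee\bar\ell_i)\Big).
\]
For a set $\Lambda$ of literals, $\psi(\Lambda)=1$ if $\Lambda$ contains a complementary pair. Otherwise $\psi(\Lambda)=0$ if $\Lambda$ misses both literals of some variable. In the remaining case $\Lambda$ is the set $\Lambda_x$ of literals true under some $x$, and $\psi(\Lambda_x)=f_\kappa(x)$. So $\psi$ can be evaluated with at most one call to $f_\kappa$.

Translate conjunction into series composition and disjunction into parallel composition. This gives an undirected network with terminals $\sigma,\tau$ and edges labelled by literals, in which the edges with labels in $\Lambda$ join $\sigma$ to $\tau$ exactly when $\psi(\Lambda)=1$. Let $L$ be a polynomial bound, valid for all keys, on its numbers of nodes and edges.

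Introduce variables $u,v$, and for each literal $\ell$ a set $B_\ell$ of $L+2$ variables. Two elements of $B_\ell$ are named $\alpha_\ell$ and $\beta_\ell$. Each network edge labelled $\ell$ gets its own \emph{representative} among the other elements.

\medskip\noindent
\textbf{The graph for (a).} Add the network nodes as variables, padded to $L$ with isolated ones. Draw undirected edges
\begin{itemize}
\item from each representative to the two ends of its network edge,
\item from $\sigma$ to $u$ and all $\alpha_\ell$, and from $\tau$ to $v$ and all $\beta_\ell$,
\item from every element of $B_\ell$ to $\alpha_{\bar\ell}$ and $\beta_{\bar\ell}$, where $\bar\ell$ is the complement of $\ell$.
\end{itemize}
An undirected graph is ancestral. Let $t_x=(u,v,S_x)$ with $S_x=\bigcup_{\ell\notin\Lambda_x}B_\ell$. Removing $S_x$ destroys all edges of the third kind and leaves exactly the representatives with labels in $\Lambda_x$. So $t_x$ has label $f_\kappa(x)$.

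Every $z\in B_\ell\subseteq S_x$ reaches $\sigma$ through $\alpha_{\bar\ell}$ and $\tau$ through $\beta_{\bar\ell}$, and none of these four vertices is a variable of $t_x$. Hence every other test among the variables of $t_x$ reports dependence: either such a $z$ is one of its endpoints, or its endpoints are $u,v$ and such a $z$ is left unconditioned.

\medskip\noindent
\textbf{The graph for (b).} Make each network node a latent variable that points to the representatives of its incident edges. Let $\sigma$ also point to $u$ and all $\alpha_\ell$, and let $\tau$ also point to $v$ and all $\beta_\ell$. Within each $B_\ell$ draw all edges in both directions.

Consider any tuple of observed variables, with conditioning set $S$. If one of its variables lies in $B_\ell$, then $\sigma$, $\tau$ and all of $B_\ell$ are ancestors of that variable. Moreover, each $z\in B_\ell$ is joined to $\sigma$ by the collider path $z\to\alpha_\ell\leftarrow\sigma$, or by a single edge if $z=\alpha_\ell$. It is joined to $\tau$ in the same way. Since $\sigma,\tau\notin S$, every tuple with an endpoint in some $B_\ell$ is connected. So is $(u,v,S)$ whenever $S$ contains some but not all of a set $B_\ell$, by a walk through $\sigma$, a vertex of $B_\ell\setminus S$, and $\tau$.

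The remaining tuples are $(u,v,S)$ with $S=\bigcup_{\ell\in\Lambda}B_\ell$ for some $\Lambda$. Here $S\cup\{u,v\}$ has no further observed ancestors. An $S$-open walk cannot use an edge inside $S$, since such an edge has a tail in $S$. A connecting walk can therefore pass from one latent variable to another exactly through the representatives with labels in $\Lambda$. So the label is $\psi(\Lambda)$. Let $t_x$ be this tuple for $\Lambda=\Lambda_x$.

\medskip\noindent
\textbf{The distinguisher.} In both cases let $\mu$ be the law of $t_x$ for uniform $x$. The observed variables and the map $x\mapsto t_x$ do not depend on the key. Every label and every permitted test can be answered with at most one call to $f_\kappa$. Given an oracle $g$, run the learner within its time bound, using $g$ in place of $f_\kappa$. Then compare its prediction on $t_x$ with $g(x)$ for a fresh uniform $x$. They agree with probability at least $9/10$ if $g=f_\kappa$, and at most $1/2+\mathrm{poly}(N)2^{-N}$ if $g$ is uniformly random.
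\end{proof}

The obstacle in (b) is computational. The latent variables in the construction have no parents, so its separations are determined by the observed edges and by the pairs that share a latent parent. There are only $2^{O(n^2)}$ such models, and $O(n^2)$ labels would suffice with unlimited computation.

\section{Revisiting the cost of causal discovery}

\paragraph{Where the exponential cost lies.}
For $r=n$, a hypothesis without counterexamples is Markov equivalent to $M$. Theorem~\ref{thm:main} thus reduces exact causal discovery, with latent variables and selection bias, to $O(n^2)$ searches for a single unexplained independence. Everything else takes polynomial time. Example~\ref{ex:needle} shows that one such search can be exponentially expensive. In the prediction task, the sample supplies the counterexamples that matter.

\paragraph{Data sets that are not exchangeable.}
\citet{JFV23} note that available data sets are rarely a random sample of the sets of interest. Theorem~\ref{thm:main} needs no sampling assumption. Its mistake bound holds for every sequence, and its predicted independences are true wherever they are applied.

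\paragraph{Tests on finite samples.}
Fix the training tuples, and let $q$ be the number of tests, labels included, in the run with correct answers. Since the learner is deterministic, the actual run coincides with this one unless one of these $q$ tests errs. If each test errs with probability at most $\eta$, Theorem~\ref{thm:pac} therefore holds with failure probability $\delta+O(m+n^2(r^2+\log n))\,\eta$, with the error measured against $Q_M$. We do not obtain a guarantee for outcomes that deviate systematically from every ancestral graph.

\paragraph{Non-linear feedback.}
For non-linear models with feedback, $\sigma$-separation is commonly used in place of d-separation. The $\sigma$-separations of a graph with cycles and latent confounders are the separations of an acyclic graph with latent confounders \citep{MC20}. Theorems~\ref{thm:main} and~\ref{thm:pac} therefore cover this case. The hardness in Theorem~\ref{thm:prf}(b) comes from the additional independences that d-separation provides.

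\section{Conclusions}

Predicting independence tests with a causal model is much easier than identifying the model. With follow-up tests no larger than the training tests, every ancestral graph can be learned as a predictor in polynomial time, from a nearly optimal number of tests when their size is bounded. Under standard assumptions this fails without follow-up tests, and it fails for d-separation with both feedback and latent confounding.

We leave open whether the factor $r^2+\log n$ can be removed. Also, Theorem~\ref{thm:prf}(a) uses selection bias and large tuples. It does not decide whether DAGs can be learned efficiently from the complete independence structure of each training set alone.

\end{document}
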